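# Asymptotically Efficient Randomized Combinatorial Auction via Social Network for Small Buyers with Bounded Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In auctions via social network, full efficiency is incompatible with strategy-proofness, individual rationality, and non-deficit. Kawasaki et al. (2020) asked how small the worst-case loss per unit can be. We study this question for $m$ heterogeneous goods with $k$ units each. Every buyer takes at most $c\le k$ units and has a bounded value per unit, but her valuation is otherwise arbitrary. We first propose a randomized mechanism that is strategy-proof in expectation, is individually rational, and never pays a buyer, though it may leave units unsold. Its loss per unit is $O(m(c/k)^{1/84})$ on every network, whatever the size or depth. We then show that every mechanism with strategy-proofness, individual rationality, and non-deficit in expectation loses $\Omega((c/(mk))^{1/4})$ per unit on some tree. Hence, for a fixed number of goods, randomized mechanisms can approach efficiency on all networks if and only if $c/k\to0$.

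## 1 Introduction

In an auction via social network, introduced by Li et al. (2017), a seller reaches most buyers only through other buyers. The purpose of spreading the information is to find those who value the goods most. However, a buyer who forwards it invites her own competitors. Takanashi et al. (2019) proved that this conflict rules out any efficient mechanism with strategy-proofness, individual rationality, and non-deficit.

Kawasaki et al. (2020) quantified the loss for identical units and unit-demand buyers. Following Nath and Sandholm (2019), they used *$\alpha$-inefficiency*, the worst-case loss of surplus divided by the supply and by the upper bound on values. They obtained $\alpha=1/2$ for their distance-based mechanism with a reserve price. They left open how small $\alpha$ can be and how to handle richer valuations. Their mechanism was later found not to be strategy-proof; Guo et al. (2025) explain the counterexample and repair the mechanism.

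Later work has enlarged the domain. Liu, Lian, and Zhao (2022) treated decreasing marginal values, and Li et al. (2024) treated heterogeneous goods. Fang et al. (2023) guaranteed a $1/k$ fraction of the optimal surplus among the buyers that their mechanism explores. For one item and values in $[0,1]$, the randomized mechanism of Zhang et al. (2026) obtains half the square of the highest value, and it has a multi-unit extension. To our knowledge, none of these works gives a guarantee that approaches the optimum on all networks.

In this paper we show that such a guarantee is possible, even with heterogeneous goods and complementarities. Suppose there are $m$ goods with $k$ units each, values per unit are bounded, and each buyer takes at most $c$ units. Our *score-based mechanism* is randomized and strategy-proof in expectation, and it has
$$\alpha=O\big(m\,(c/k)^{1/84}\big).$$
It needs no prior distribution, no assumption on the network, and no referral rewards. In the original unit-demand model, it also earns the VCG revenue of the entire network up to $o(k)$.

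The difficulty lies in long chains of buyers, each of whom can hide everyone behind her. A nearly efficient mechanism must serve most buyers of a thin market cheaply. Without rewards, it must then keep those offers open when the market becomes thick. We define a score on the diffusion critical tree that makes both requirements affordable. In any market few buyers have a low score, but on any chain few buyers keep a high score after hiding the rest of the chain.

We also prove a lower bound of $\Omega((c/(mk))^{1/4})$, which holds even with randomization and rewards. For fixed $m$, the best inefficiency of a randomized mechanism therefore lies between two powers of $c/k$. For $m=c=1$, this answers the question of Kawasaki et al. for randomized mechanisms, up to the exponent.

Our upper bound is an existence result: the constants are very large, and we do not claim polynomial running time. The mechanism also does not satisfy non-wastefulness. We show that no non-wasteful mechanism can match its revenue, or can approach efficiency without paying buyers.

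## 2 Preliminaries

A seller $s$ has $m$ goods with $k$ units each. Let $M=mk$. For a vector, $|\cdot|$ denotes the $\ell_1$ norm and $\|\cdot\|$ the Euclidean norm, and $\mathbf 1$ is the all-ones vector. A *bundle* is a vector $S\in\mathbb Z_{\ge0}^m$ of size $|S|\le c$, where $1\le c\le k$.

Each buyer $i$ in a finite set $N$ has a type $\theta_i=(v_i,r_i)$. Here $r_i\subseteq N\setminus\{i\}$ is her set of followers, and $v_i$ is any function on bundles with $0\le v_i(S)\le\bar v|S|$. The seller knows $c$ and $\bar v$, and we normalize $\bar v=1$. Buyers are risk neutral and have quasi-linear utilities. The model of Kawasaki et al. is the case $m=c=1$.

Buyer $i$ reports a valuation $v'_i$ from the same domain and a set $r'_i\subseteq r_i$. The profile $\theta'$ and the seller's followers $r_s$ define a digraph. Let $\hat N$ be the set of *connected* buyers, those reachable from $s$. A mechanism specifies, for every $N$, $r_s$, and $\theta'$, a random bundle $f_i$ and payment $t_i$ for each buyer. As usual, unconnected buyers receive and pay nothing, and their reports do not affect the outcome.

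**Definition 1.** A mechanism is *feasible* if it never allocates more than $k$ units of any good.

**Definition 2.** A mechanism is *strategy-proof* (in expectation) if reporting $\theta_i$ maximizes $\mathbb E[v_i(f_i)-t_i]$, whatever the others report. It is *individually rational* if this expectation is non-negative under truth-telling. It satisfies *non-deficit* if $\mathbb E\sum_it_i\ge0$ for every $\theta'$.

**Definition 3.** Let $\mathrm{OPT}(\theta')$ be the largest surplus of a feasible allocation to $\hat N$. A mechanism is *$\alpha$-inefficient* if
$$\alpha=\frac1M\sup_{N,r_s,\theta'}\Big(\mathrm{OPT}(\theta')-\mathbb E\sum_iv'_i(f_i)\Big).$$

The *diffusion critical tree* $T(\theta')$ is rooted at $s$, and $j$ is an ancestor of $i$ if every path from $s$ to $i$ in the digraph visits $j$. Let $D_i$ be the set of buyers in the subtree of $i$, including $i$, and let $\hat N_{-i}=\hat N\setminus D_i$. When $i$ alone shrinks her forwarding set, two facts hold.

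- **(G1)** The tree path from $s$ to $i$ is unchanged, and so is $\hat N_{-j}$ for every buyer $j$ on it. Indeed, a simple path to $i$ uses no edge leaving $i$, and a path from $s$ that avoids $j$ also avoids $i$.
- **(G2)** For a child $i'$ of $i$ in $T(\theta')$, the members of $D_{i'}$ either all stay connected or all become unconnected. Indeed, a simple path to such a member visits $i$ before $i'$, so its part after $i'$ survives.

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Score-Based Mechanism

The mechanism has three ingredients: a score, a price vector, and a way to correlate lotteries. The proofs of Lemmas 1–3 are in the appendix.

**Definition 4.** Let $C\subseteq\hat N$ and $i\in C$. Let $s=i_0,i_1,\dots,i_d=i$ be the path in $T(\theta')$, and let $n_l$ be the number of members of $C$ in the subtree of $i_l$. The *score* of $i$ for $C$ is
$$\sigma(i)=2\sqrt{n_d}\prod_{l\ge1:\ n_l\le n_{l-1}/2}\frac{\sqrt{n_{l-1}}+\sqrt{n_{l-1}-n_l}}{\sqrt{n_l}}.$$
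Buyer $i$ is *$Q$-safe for $C$* if $\sigma(i)\ge Q^{1/3}$.

**Example 1.** Let $C$ consist of all $n\ge2$ buyers. In a star centered at $s$, every score is about $4\sqrt n$. On a path, a buyer with $|D_i|\ge2$ has score $2\sqrt{|D_i|}$, so most buyers are $n$-safe when $n$ is large. If she stops forwarding, her score drops below $5$.

On general networks a buyer can hide part of her subtree and keep the rest as a disguise. The next lemma limits how often this works. The product in the score runs over light edges, in the sense of Sleator and Tarjan (1983). Part (b) resembles dimension bounds for mean porous sets (Koskela and Rohde 1997).

**Lemma 1.** Let $C\subseteq\hat N$ and $Q\ge1$.

(a) If $|C|\le Q$, at most $Q^{5/6}$ members of $C$ are not $Q$-safe for $C$.

(b) Let $s,i_1,\dots,i_d$ be a path in $T(\theta')$. Call $i_j$ with $j<d$ *exposed* if $i_j\in C$ and she can shrink her forwarding set so that $i_{j+1}$ becomes unconnected, at most $Q$ members of $C$ stay connected, and she is $Q$-safe for these members in the new network. At most $71Q^{5/6}$ buyers on the path are exposed.

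We next define prices. Let $K\ge2$ be an absolute constant, fixed in the proof of Theorem 2, and put
$$\delta=m(c/k)^{1/84},\qquad k'=(1-K\delta)k,\qquad\lambda=\delta^2k/m.$$
If $K\delta\ge1$, the mechanism sells nothing and all of our claims about it are trivial. We thus assume $K\delta<1$. For each *tier* $\tau=0,1,\dots$, let
$$\pi_\tau=(1-2^{-60})\,2^{-60\tau},\qquad h_\tau=\delta2^{-\tau},\qquad A_\tau=\frac{8M}{h_\tau\pi_{\tau+3}}.$$
Let $\xi$ be a random markup: draw $\tau$ with probability $\pi_\tau$, and then draw $\xi$ uniformly from $[h_\tau,2h_\tau)^m$. Small markups are rare, which lets the mechanism ration an arbitrarily large crowd of marginal buyers.

For a price vector $q$, let $u_j(q)=\max_S(v'_j(S)-q\cdot S)$. The maximizer, $j$'s *demand*, is unique for almost every $q$. Let $z_j(p)$ be her expected demand at $p+\xi$. She can *afford* $S$ at $q$ if $v'_j(S)\ge q\cdot S$. Let $a_j(q)$ be the largest size of such a bundle. For a set $J$ of buyers, define
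$$F_J(p)=k'|p|+\frac\lambda2\|p\|^2+\sum_{j\in J}\mathbb E\,u_j(p+\xi),\qquad p\in\mathbb R^m_{\ge0}.$$
Let $p(J)$ be its unique minimizer and $\Phi(J)$ its minimum.

**Lemma 2.** Let $J\subseteq J'$, $p=p(J)$, and $p'=p(J')$. Then $0\le\Phi(J)\le2M$, and the following hold.

(a) Coordinate $g$ of $\sum_{j\in J}z_j(p)$ is at most $k'+2\delta k$. It is at least $k'$ if $p_g>0$.

(b) $\frac\lambda2\|p'-p\|^2\le\Phi(J')-\Phi(J)$.

(c) $\lambda\|p'-p\|\le\sum_{j\in J'\setminus J}|z_j(p')|$.

(d) $\sum_{j\in J}a_j(p+\frac{h_\tau}2\mathbf 1)\le A_\tau$ for every $\tau$.

As in Lavi and Swamy (2011), we first choose a lottery for each buyer and then realize the lotteries jointly. The second step is a Shapley–Folkman argument (Starr 1969).

**Lemma 3.** Suppose each buyer has a lottery over bundles, and the expected total is $z$. There is a joint distribution with these marginals whose total is always at most $z+mc\mathbf 1$.

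A non-empty bundle has *class* $b\in\{0,1,\dots\}$ if $c2^{-b-1}<|S|\le c2^{-b}$. Let $C(q,b)$ be the set of buyers in $\hat N$ who can afford a class-$b$ bundle at $q$, and let $Q_{\tau,b}=2^{b+2}A_\tau/c$.

**Definition 5 (Score-based mechanism).** The lottery of a connected buyer $i$ is defined as follows.

1. Draw $\tau$ with probability $\pi_\tau$, and a *shift* $\zeta$ uniformly from $[0,h_\tau)^m$. Let $[p]$ denote the unique point of $\zeta+h_\tau\mathbb Z^m$ in $p+[h_\tau,2h_\tau)^m$.
2. Start with a menu containing the empty bundle at price $0$.
3. For each $r\subseteq r'_i$, consider the network in which $i$ forwards only to $r$. Let $J$ be its connected buyers other than $i$, and let $q=[p(J)]$. For each $b$, test whether $i$ is $Q_{\tau,b}$-safe for $(C(q,b)\cap J)\cup\{i\}$ in that network. If so, add every class-$b$ bundle $S$ to the menu at price $q\cdot S$.
4. Select the best entry under $v'_i$, with fixed tie-breaking. Call its bundle $S_i$.

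The mechanism realizes the lotteries jointly by Lemma 3. A buyer who receives $S$ pays the expected price in her own lottery, conditional on $S_i=S$.

The random grid is the consensus technique of Goldberg and Hartline (2003). Note that $[p]-p$ is distributed as $\xi$. By Lemma 2(d) and $A_\tau\ge c$,
$$|C([p(J)],b)\cap J|+1\le Q_{\tau,b}\quad\text{for every }J\subseteq\hat N.\tag{1}$$

### 3.1 Properties of Score-Based Mechanism

Theorem 1 covers the incentive and budget properties, and Theorem 2 covers feasibility. Feasibility is the harder part, since every buyer keeps all the offers she could have obtained by hiding.

**Theorem 1.** The score-based mechanism is strategy-proof in expectation. In every realization, payments are non-negative and truthful buyers have non-negative utility. In particular, it satisfies individual rationality and non-deficit.

*Proof.* Fix $\tau$ and $\zeta$. The menu of $i$ does not depend on $v'_i$ and grows with $r'_i$. Truth-telling therefore selects her best entry from the largest available menu. The joint realization preserves her lottery and her expected payment, which proves strategy-proofness. The price of a selected entry lies in $[0,v'_i(S_i)]$, and so does its conditional expectation given $S_i$. ∎

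Fix $\theta'$ and let $p=p(\hat N)$. In the *ideal outcome*, every connected buyer buys her demand $S_i^\circ$ at the common prices $q=[p]$. Using the same $\tau$ and $\zeta$ for all buyers, say that $i$ *differs* if her selected entry is not $S_i^\circ$ at price $q\cdot S_i^\circ$. Let
$$\Delta=\sum_{i\text{ differs}}\big(|S_i|+|S_i^\circ|\big).$$

**Theorem 2.** For a suitable absolute constant $K$, the score-based mechanism is feasible.

*Proof.* By Lemma 2(a) and Lemma 4 below, the expected allocation of each good is at most $k'+(2+K_0)\delta k$. Lemma 3 adds at most $mc\le\delta k$. Thus $K=K_0+3$ suffices. ∎

**Lemma 4.** $\mathbb E\Delta\le K_0\delta k$, where $K_0$ is an absolute constant that does not depend on $K$.

*Proof.* Condition on the tier $\tau$, and write $h$, $A$, $Q_b$ for $h_\tau$, $A_\tau$, $Q_{\tau,b}$. Put
$$\varepsilon=\frac{\delta^2}{m4^\tau},\quad\rho=\frac{\varepsilon h}{2m},\quad L=\frac M{\lambda\rho},\quad I=1+\frac{16m^2M}{\lambda h^2},\quad B=c^{1/6}A^{5/6}.$$
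Then $1/\rho=2m^28^\tau/\delta^3$, $L=2m^48^\tau/\delta^5$, and $I\le17m^44^\tau/\delta^4$. Since $A\ge2^{60\tau}k$, we have
$$c/B\le B/A=(c/A)^{1/6}\le(\delta/m)^{14}\,2^{-10\tau}.$$
These bounds and a geometric sum give
$$cL=O(B),\qquad LIB/\rho=O(\varepsilon A),\qquad\sum_bc2^{-b}Q_b^{5/6}=O(B).\tag{2}$$
We show that the conditional expectation of $\Delta$ is $O(\varepsilon A)$. Since $\pi_\tau\varepsilon A=O(\delta k2^{-\tau})$, summing over $\tau$ then proves the lemma.

Call a price vector *near* if each of its coordinates is within $\rho$ of that of $p$. For each buyer with $S_i\ne0$, fix a set $J$ from Step 3 that produced her entry. She *buys far* if $p(J)$ is not near. Let $R$ be the total size of the bundles bought far.

*Step 1: $\mathbb ER=O(LIB)$.* Let $\mathrm{load}(Y)=\sum_{j\in Y}|z_j(p)|$. By Lemma 2(a), $\mathrm{load}(\hat N)\le M$. If $i$ buys far using $J$, Lemma 2(c) gives
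$$\mathrm{load}(\hat N\setminus J)>\lambda\rho,\qquad\text{where }\hat N\setminus J\subseteq D_i.\tag{3}$$
The set of buyers with $\mathrm{load}(D_i)>\lambda\rho$ is closed under taking ancestors, and its lowest members have disjoint subtrees. It is therefore covered by at most $L$ tree paths from $s$. These paths do not depend on $\zeta$.

Fix one such path $s,i_1,\dots,i_d$. Cover $[0,2M]$ by at most $I$ disjoint intervals of length $\lambda h^2/(8m^2)$. Call $i_j$ *exceptional* if one of the following holds:

- $j=d$;
- $\mathrm{load}(D_{i_j}\setminus D_{i_{j+1}})>\lambda\rho$;
- $\Phi(\hat N_{-i_j})$ and $\Phi(\hat N_{-i_{j+1}})$ lie in different intervals.

Since $\Phi$ is monotone, at most $1+L+I$ buyers are exceptional. By (2), they buy $O(IB)$ units in total.

Suppose a non-exceptional $i_j$ buys far using $J$. By (3), $J$ misses a member of $D_{i_{j+1}}$, and by (G2) it misses all of them. Hence
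$$\hat N_{-i_j}\subseteq J\subseteq\hat N_{-i_{j+1}}.$$
Let $j_0\le j$ be the first index for which $\Phi(\hat N_{-i_{j_0}})$ lies in the same interval as $\Phi(J)$. By Lemma 2(b), $p(J)$ is within distance $h/(2m)$ of $p(\hat N_{-i_{j_0}})$.

All such vectors $p(J)$ thus lie in at most $I$ cubes of side $h/m$, which do not depend on $\zeta$. On one cube, each coordinate of $[\cdot]$ takes two values with probability $1/m$ and one value otherwise, independently across coordinates. The expected number of rounded price vectors is therefore at most $I(1+1/m)^m\le3I$.

Fix one such vector $q'$ and a class $b$. By (1), a non-exceptional buyer on the path who buys far a class-$b$ bundle at $q'$ is exposed for $C(q',b)$ and $Q_b$. By Lemma 1(b), there are at most $71Q_b^{5/6}$ such buyers. Summing their bundle sizes over $b$, $q'$, and the paths, and using (2), completes Step 1.

*Step 2: near prices usually round to $q$.* Call the shift *good* if every near price vector rounds to $q$. It is bad with probability at most $2m\rho/h=\varepsilon$. Let $\bar a_i=a_i(p+\frac h2\mathbf 1)$, so that $\sum_i\bar a_i\le A$ by Lemma 2(d). Since $\rho\le h/2$, both $S_i^\circ$ and any bundle that $i$ does not buy far have size at most $\bar a_i$. Hence $\Delta\le2A+R$ for every shift, and bad shifts contribute at most $2\varepsilon A+\mathbb ER$ to the expectation.

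*Step 3: few ideal purchases are refused.* Let the shift be good. Call $i$ *refused* if her ideal purchase is not on her menu. Then $S_i^\circ$ has some class $b$, and $i\in C(q,b)$.

At most $L$ buyers have $|z_i(p)|>\lambda\rho$. For any other buyer, $p(\hat N\setminus\{i\})$ is near by Lemma 2(c), so the choice $r=r'_i$ yields the prices $q$. If she is refused, she is not $Q_b$-safe for $C(q,b)$. Lemma 1(a), (1), and (2) give
$$\sum_{i\text{ refused}}|S_i^\circ|\le cL+\sum_bc2^{-b}Q_b^{5/6}=O(B).$$

*Step 4: few buyers are almost indifferent.* Call $i$ *borderline* if $u_i(q)<\rho\,a_i(q)$. If she is borderline and $y/2<a_i(q)\le y$ for $y=c2^{-b}$, then
$$u_i(q)<\rho y\le u_i(q-2\rho\mathbf 1).$$
Since $u_i$ is non-increasing, this event has probability
$$\Pr[u_i(q-2\rho\mathbf 1)\ge\rho y]-\Pr[u_i(q)\ge\rho y]\le2m\rho/h=\varepsilon,$$
because $q$ is uniform on a cube of side $h$. Only values $y<2\bar a_i$ occur, and they sum to at most $4\bar a_i$. Therefore
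$$\mathbb E\sum_{i\text{ borderline}}a_i(q)\le4\varepsilon A.$$

*Step 5: good shifts.* Under a good shift, $S_i^\circ$ and any bundle that $i$ does not buy far have size at most $a_i(q)$. Hence
$$\Delta\le R+2\sum_{i\text{ differs}}a_i(q).$$
Consider a buyer who differs and is not borderline, so that $a_i(q)\le u_i(q)/\rho$. If she is refused, we use $u_i(q)\le|S_i^\circ|$. Otherwise her entry gives her utility at least $u_i(q)$, so $u_i(q)\le|S_i|$. In that case she buys far, since her demand at $q$ is almost surely unique. Thus
$$\Delta\le R+2\sum_{i\text{ borderline}}a_i(q)+\frac2\rho\Big(R+\sum_{i\text{ refused}}|S_i^\circ|\Big).$$
Steps 1–4 now bound the conditional expectation of $\Delta$ by $O(\varepsilon A+LIB/\rho)$. This is $O(\varepsilon A)$ by (2). ∎

## 4 Efficiency Analysis

We first bound the loss of the score-based mechanism. We then show that no mechanism can make the loss decay faster than polynomially.

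### 4.1 Worst-Case Efficiency Loss

**Theorem 3.** The score-based mechanism is $\alpha$-inefficient with $\alpha=O(m(c/k)^{1/84})$.

*Proof.* Let $(S_i^*)$ be an optimal allocation. Since $u_i\ge0$,
$$\sum_iu_i(q)\ge\frac{k'}k\sum_i\big(v'_i(S_i^*)-q\cdot S_i^*\big)\ge\frac{k'}k\mathrm{OPT}-k'|q|.$$
Also $|q|\le|p|+2\delta m$. By Lemma 2(a), the expected revenue of the ideal outcome is at least $p\cdot\sum_iz_i(p)\ge k'|p|$. Adding utilities and revenue, its expected surplus is at least $(1-K\delta)\mathrm{OPT}-2\delta M$.

The mechanism loses at most $\mathbb E\Delta$ relative to the ideal outcome. Since $\mathrm{OPT}\le M$, Lemma 4 gives $\alpha\le(K+2+K_0)\delta$. ∎

### 4.2 Lower Bound

The idea is to build a long chain on which a buyer who stops forwarding looks exactly like an honest leaf. We use the spine decomposition of branching processes (Lyons, Pemantle, and Peres 1995).

**Theorem 4.** Every feasible mechanism that satisfies strategy-proofness, individual rationality, and non-deficit in expectation has $\alpha=\Omega((c/(mk))^{1/4})$, even on trees.

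*Proof.* Let $\kappa=M/c\ge1$. We use valuations $v_i(S)=w_i|S|$ and divide all quantities and payments by $c$. Buyer $i$ then receives an expected amount $x_i\in[0,1]$, with $\sum_ix_i\le\kappa$, and the loss is at most $\alpha\kappa$. By individual rationality and non-deficit, truthful utilities are non-negative and sum to at most $\kappa$.

Fix an integer $L\ge1$, and let $\gamma=1/(6L)$. We use finite trees whose values are multiples of $\gamma$, and there are countably many such trees. Name their buyers by a uniformly random injection into $\{1,\dots,n\}$. By a diagonal argument, all expected amounts and utilities converge along some sequence $n\to\infty$. The limits do not depend on names and inherit all the inequalities used below, so we work with them.

*The networks.* Fix $\eta\in(0,1/6]$. For $\ell=1,\dots,L$, let $\mathcal T_\ell$ be the random tree in which each node independently has one of the following kinds.

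| Kind | Probability | Followers | Value |
|---|---|---|---|
| leaf | $\eta$ | 0 | $2\ell\gamma$ |
| raised | $\eta$ | 1 | $(2\ell+1)\gamma$ |
| fork | $\eta$ | 2 | $(2\ell-1)\gamma$ |
| plain | $1-3\eta$ | 1 | $(2\ell-1)\gamma$ |

This branching process is critical, so the tree is almost surely finite. It has $a$ leaves with probability $\frac1a\binom{2a-2}{a-1}2^{1-2a}=\Theta(a^{-3/2})$. Given $a$ leaves, the expected number of raised nodes is $(2a-1)/2$, so there are at most $2a$ of them with probability at least $1/2$.

Let $\mathcal E$ be the event that $\mathcal T_\ell$ has at least $\kappa/6$ leaves, at most $\kappa$ leaves and raised nodes together, and height less than $H$. For $H$ large enough,
$$\Pr[\mathcal E]\ge b_0/\sqrt\kappa$$
with an absolute constant $b_0>0$. For $\kappa\ge6$, this follows by summing over $\kappa/6\le a\le\kappa/3$. For $\kappa<6$, use the event of one leaf and no raised node, which has probability $1/3$.

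The *main network* has a spine that starts at the seller's only follower and consists of $L$ blocks of $H$ buyers. Independently, each buyer in block $\ell$ is plain, raised, or a fork with probabilities $1-3\eta$, $\eta$, and $2\eta$. Her value is as in the table. The second follower of a fork is the root of an independent copy of $\mathcal T_\ell$. After the spine comes a path of $\lceil\kappa\rceil$ buyers with value $1$.

*Leaves must be served.* Suppose $\alpha\le\gamma/12$. Fix blocks $1,\dots,\ell-1$, and replace everything after them by $\mathcal T_\ell$. On $\mathcal E$, all leaves and raised nodes of this last tree can be fully served, and their values exceed all other values by at least $\gamma$. The leaves of this tree therefore receive at least $\kappa/6-\alpha\kappa/\gamma\ge\kappa/12$ in total.

For a spine buyer $j$ in block $\ell$, let $y_j$ be her amount when she reports value $2\ell\gamma$ and no followers. A route to a leaf of $\mathcal T_\ell$ continues through a plain node with weight $1-3\eta$, through a raised node with weight $\eta$, and through either side of a fork with total weight $2\eta$. It ends with weight $\eta$. Apart from this last factor, these are the probabilities of the spine. Hence, given the earlier blocks, $\eta\sum_{j\in\text{block }\ell}\mathbb Ey_j$ equals the expected amount received by the leaves of $\mathcal T_\ell$ at depth less than $H$. Summing over the blocks,
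$$\eta\sum_j\mathbb Ey_j\ge Lb_0\sqrt\kappa/12.\tag{4}$$

*The spine must then be served.* Fix all draws except that of the spine buyer $j$. Let $U_j^-$ be her utility if she is plain. Let $U_j^+$ and $x_j^+$ be her utility and amount if she is raised. These variables are independent of her own draw.

A raised buyer can imitate a leaf, whose utility is non-negative, so $U_j^+\ge\gamma y_j$. A plain buyer can imitate a raised one, so $U_j^-\ge U_j^+-2\gamma x_j^+$. Therefore
$$x_j^+\ge\frac{y_j}2-\frac{U_j^-}{2\gamma}.$$
The expected total utility of the plain spine buyers is $(1-3\eta)\sum_j\mathbb EU_j^-\le\kappa$. Hence $\sum_j\mathbb EU_j^-\le2\kappa$. By (4), the raised spine buyers receive in expectation
$$\eta\sum_j\mathbb Ex_j^+\ge\frac{Lb_0\sqrt\kappa}{24}-\frac{\eta\kappa}\gamma.$$
Their values are at most $1/2$, whereas the optimum gives every unit to a buyer with value $1$. The left-hand side is thus at most $2\alpha\kappa$.

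Letting $\eta\to0$, and including the case $\alpha>\gamma/12$, we obtain
$$\alpha\ge\min\Big\{\frac1{72L},\ \frac{b_0L}{48\sqrt\kappa}\Big\}.$$
The choice $L=\lceil\kappa^{1/4}\rceil$ completes the proof. ∎

Theorems 3 and 4 together give the following characterization.

**Corollary 1.** Fix $m$, and consider any sequence of pairs $(k,c)$ with $c\le k$. The infimum of $\alpha$ over feasible randomized mechanisms with the three properties of Definition 2 tends to zero if and only if $c/k\to0$.

## 5 Revenue Analysis

In this section we return to the case $m=c=1$. Let $v^*$ be the $(k+1)$-st highest value in $\hat N$, or $0$ if there is none. A seller who could contact all these buyers directly would earn $kv^*$ from VCG. Our mechanism earns almost as much.

**Proposition 1.** For $m=c=1$, the expected revenue of the score-based mechanism is at least $kv^*-O(k^{83/84})$ on every network.

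*Proof.* If $p+2\delta<v^*$, then $k+1$ buyers demand a unit under every markup, contradicting Lemma 2(a). Thus $p\ge v^*-2\delta$. The expected ideal revenue is at least $k'p$. Each ideal payment is at most $|S_i^\circ|$, so the mechanism earns at least $k'p-\mathbb E\Delta\ge kv^*-O(\delta k)$. ∎

A mechanism is *non-wasteful* if it always allocates $\min\{k,|\hat N|\}$ units. The next proposition explains why we give up this property. Fang et al. (2023) use a similar argument for mechanisms without rewards.

**Proposition 2.** Let $m=c=1$. A feasible, strategy-proof, individually rational, and non-wasteful mechanism has expected revenue at most $0$ on some network with $v^*=1$. If it never pays a buyer, then $\alpha=1$.

*Proof.* Consider a path of $2k$ buyers. Each of the first $k$ can report value $0$ and no followers. She then receives a unit for an expected payment of at most $0$. Her truthful utility is therefore at least her value.

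If all values are $1$, these utilities exhaust the surplus, so the revenue is at most $0$. Now let the first $k$ values be $w>0$ and the others $1$. With non-negative payments, each of the first $k$ buyers must win with probability one. The loss is $k(1-w)$, and we let $w\to0$. ∎

## 6 Conclusions

With bounded values and a fixed number of goods, the conflict between forwarding incentives and efficiency vanishes for randomized mechanisms exactly when each buyer is small relative to the supply. This holds for arbitrary complementarities and arbitrary networks, and it requires no payments to buyers.

The exponent of the optimal loss lies between $1/84$ and $1/4$, and we have not determined it. We also leave open whether heterogeneous goods admit a deterministic or polynomial-time mechanism with vanishing loss. Finally, Proposition 2 does not exclude a non-wasteful mechanism that approaches efficiency by returning its revenue to the buyers.

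## A Omitted Proofs for Section 3

**Proof of Lemma 1(a).** We show by induction that a subtree with $n\ge1$ members of $C$ satisfies $\sum1/\sigma\le\sqrt n$, when scores are computed from the root of that subtree. Let
$$g(a)=\sqrt n-\sqrt{n-a}=\frac a{\sqrt n+\sqrt{n-a}}.$$
The root, if it belongs to $C$, contributes $1/(2\sqrt n)\le g(1)$. By the induction hypothesis, a child subtree with $1\le a\le n/2$ members contributes at most
$$\sqrt a\cdot\frac{\sqrt a}{\sqrt n+\sqrt{n-a}}=g(a).$$
At most one child subtree has $a^*>n/2$ members, and it contributes at most $\sqrt{a^*}$. Put $a^*=0$ if there is none.

The function $g$ is increasing and convex with $g(0)=0$, hence superadditive. The total is therefore at most $g(n-a^*)+\sqrt{a^*}=\sqrt n$.

For the whole tree, $\sum_{i\in C}1/\sigma(i)\le Q^{1/2}$. Every member who is not $Q$-safe contributes more than $Q^{-1/3}$, which proves the claim. ∎

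**Proof of Lemma 1(b).** Let $i_e$ be the last exposed buyer. Put $P_0=0$ and $P_l=|C\cap\hat N_{-i_l}|$ for $1\le l\le e$. Let $P_{e+1}\le Q$ be the number of members of $C$ that stay connected after the deviation of $i_e$. Let $a_l=P_{l+1}-P_l\ge0$.

Define
$$\omega(y)=y^{-1/4}\big(1+\sqrt{1+y}\big)^{1/2}\quad\text{for }0<y\le1,$$
and $\omega(y)=1$ for $1<y\le\infty$. This function is non-increasing. For integers $n>P_j$, let
$$W_j(n)=\prod_{l=0}^{j-1}\omega\Big(\frac{n-P_{l+1}}{a_l}\Big),$$
where a factor with $a_l=0$ equals $1$. Then $W_j$ is non-increasing too.

Suppose an exposed $i_j$ leaves $n$ members of $C$ connected. Then $P_j<n\le P_{j+1}$. By (G1), the counts in Definition 4 are $n_l=n-P_l$, so her score is
$$2\sqrt{n-P_j}\;W_j(n)^2\ge Q^{1/3}.$$
Let $G_j=\sum_{P_j<n'\le P_{j+1}}W_j(n')$. By monotonicity, every exposed $i_j$ satisfies
$$G_j\ge(n-P_j)W_j(n)\ge Q^{1/6}/\sqrt2.\tag{5}$$

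It remains to bound $\sum_jG_j$. The density $\frac34y^{-1/4}$ on $(0,1]$ has mean $3/7$, so Jensen's inequality gives
$$\int_0^1\omega(y)\,dy\le\frac43\Big(1+\sqrt{10/7}\Big)^{1/2}<1.98.$$
Let $Z_j=\sum_{P_j<n\le P_{e+1}}W_j(n)$, so that $Z_0\le Q$ and $Z_{e+1}=0$. If $a_j>0$, then $W_j(n)\le G_j/a_j$ for all $n>P_{j+1}$. Therefore
$$Z_{j+1}\le Z_j-G_j+\frac{G_j}{a_j}\sum_{y=1}^{a_j}\big(\omega(y/a_j)-1\big)\le Z_j-\frac{G_j}{50}.$$
If $a_j=0$, then $G_j=0$ and $Z_{j+1}=Z_j$. Hence $\sum_jG_j\le50Q$. By (5), at most $50\sqrt2\,Q^{5/6}\le71Q^{5/6}$ buyers are exposed. ∎

**Proof of Lemma 2.** The function $F_J$ is $\lambda$-strongly convex. Since demand is almost surely unique, $F_J$ is differentiable, with
$$\nabla F_J(p)=k'\mathbf 1+\lambda p-\sum_{j\in J}z_j(p).$$
No buyer has positive utility at prices above $\mathbf 1$. Hence $0\le\Phi(J)\le F_J(\mathbf 1)\le2M$.

(a) At the minimizer, each coordinate of the gradient is non-negative, and it is zero when $p_g>0$. Moreover, $\frac\lambda2\|p\|^2\le2M$ gives $\lambda\|p\|\le2\sqrt{\lambda M}=2\delta k$.

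(b) Strong convexity and $F_J\le F_{J'}$ give
$$\tfrac\lambda2\|p'-p\|^2\le F_J(p')-F_J(p)\le\Phi(J')-\Phi(J).$$

(c) This is the usual stability argument for regularized minimizers (Bousquet and Elisseeff 2002). Optimality gives $\nabla F_J(p)\cdot(p'-p)\ge0$ and $\nabla F_{J'}(p')\cdot(p'-p)\le0$. Hence
$$\lambda\|p'-p\|^2\le\big(\nabla F_J(p')-\nabla F_J(p)\big)\cdot(p'-p)\le\sum_{j\in J'\setminus J}z_j(p')\cdot(p'-p).$$
The claim follows from the Cauchy–Schwarz inequality and $\|z\|\le|z|$.

(d) In tier $\tau+3$, every coordinate of $\xi$ is at most $h_\tau/4$. Thus $u_j(p+\xi)\ge\frac{h_\tau}4\,a_j(p+\frac{h_\tau}2\mathbf 1)$ in that tier. Summing over $j$,
$$\pi_{\tau+3}\,\frac{h_\tau}4\sum_{j\in J}a_j\big(p+\tfrac{h_\tau}2\mathbf 1\big)\le\Phi(J)\le2M.\qquad∎$$

**Proof of Lemma 3.** Let there be $n$ buyers. The profiles of lotteries with expected total $z$ form a polytope, defined by non-negativity and $n+m$ equations. Each vertex has at most $n+m$ positive coordinates, so at most $m$ of its lotteries are not deterministic.

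Write the given profile as a convex combination of vertices. Draw a vertex accordingly, and then draw its lotteries independently. This preserves all marginals. The deterministic bundles sum to at most $z$, and the remaining bundles contain at most $mc$ units. ∎
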